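# Ties and Ridges of Likelihood in Large Trees with Short Edges: Two Thresholds

Claude

*Autonomous unpublished manuscript*

Chor, Hendy, Holland, and Penny (2000) designed four-taxon data sets whose likelihood is maximized along a whole curve. We determine how often the substitution model itself produces multiple optima when edges are short. Let sequences of length $c$ evolve under the symmetric two-state model on any binary tree with $n\ge4$ taxa, where $n$ is at most polynomial in $c$ and all edge lengths are of order $1/c$. On the generating tree, the maximum likelihood (ML) edge weights fail to be unique with probability $\Theta(\min\{1,n/c\})$. They form a continuum with probability $\Theta(\min\{1,n/c^2\})$. Between these thresholds there are typically $e^{\Theta(n/c)}$ exactly tied global maxima. Beyond the second, the set of global maxima typically has dimension $\Theta(n/c^2)$. For a class of generating trees that includes almost all binary trees, we prove the same lower bounds on multiplicity and dimension for a topology that maximizes the likelihood over all trees.

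Key words: maximum likelihood, multiple optima, likelihood ridge, dense sampling, threshold.

## Introduction

An ML analysis usually reports one set of edge weights for a tree. Other weights can fit the data exactly as well, but the known examples were designed for that purpose. It is therefore tempting to read multiple optima as a sign that the model is wrong.

We show that this reading fails for large trees with short edges. We study trees on which each edge carries a bounded expected number of substitutions over the whole sequence. This idealizes densely sampled virus phylogenies (see Wertheim, Steel, and Sanderson 2022).

### Previous Work

Steel (1994) gave a data set with two ML points, both with saturated edges. Tuffley and Steel (1997) extended it to exponentially many points. Chor et al. (2000) removed the saturation, placed the optima on the best tree, and discovered curves of optima. They also outlined how to join quartets so as to obtain $2^{n/4}$ ML regions. Their data were chosen not to fit a tree closely, and they left open how frequently multiple optima occur. Further constructed examples of multiple maxima appear in Hoşten, Khetan, and Sturmfels (2005) and, for the Kimura model, in Dinh and Matsen (2017).

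Work on data generated by the model has pointed toward uniqueness. Rogers and Swofford (1999) seldom found multiple maxima on the true tree in simulations. The closest rigorous result is due to Clancy, Lyu, and Roch (2025). For edge probabilities of small order $\delta$, they prove that about $(C/\delta)^{\operatorname{diam}(T)+8}$ sites make the log likelihood strongly concave, with high probability, on a box around the true weights. This does not cover sequences of length of order $1/\delta$, or optima outside the box.

We know of no earlier proof that model-generated sequences of growing length yield a continuum of ML points with high probability.

### The Present Work

We obtain matching upper and lower bounds on the frequency of exact ties and of ridges, for every tree shape. One parallel substitution around an edge can create a tie, and this has probability of order $1/c$ per edge. Two can create the ridge of Chor et al., and this has probability of order $1/c^2$.

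Two things need proof. These local configurations must survive exactly at the global optimum of a large tree, although each site may change many times elsewhere. In addition, the much more numerous single parallel substitutions must never combine into a ridge.

The next two sections fix notation and state the results. *Methods* contains the proofs, and *Conclusions* lists open questions.

## Background and Definitions

Let $T$ be an unrooted binary tree with $n$ taxa and edge set $E$. In the symmetric two-state model, a site starts in a uniformly random state and changes across each edge $e$ independently with probability $p_e\in[0,1/2]$. The $c$ sites are independent. Put
$$\theta_e=1-2p_e,\qquad w_e=\frac{p_e}{1-p_e},\qquad x_e=cw_e .$$
Let $s_\alpha$ be the probability that a site displays the split $\alpha$, with $s_\emptyset$ for constant sites. The likelihood $L$ is the product of these probabilities over the sites.

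**Definition 1.** The *ML set* $\mathcal M(T)$ is the set of global maximizers of $L$ in $[0,1/2]^E$. An *ML topology* is a binary tree whose maximum is largest among all binary trees.

The ML set is semialgebraic. It therefore has a dimension, and it is either finite or contains an arc.

**Standing assumption.** Fix $0<a\le b$ and an integer $k\ge1$. The data are generated on $T$, where $4\le n\le c^k$, with all true edge probabilities in $[a/c,b/c]$. The fitted weights are not restricted to this interval.

**Notation.** Throughout, $c$ is sufficiently large, and "w.h.p." means with probability tending to 1 as $c\to\infty$. The positive constants $\gamma,\Gamma$ and all implied constants depend only on the fixed parameters. They may change from line to line. We write $\tilde O(f)$ for a quantity of modulus at most $f\cdot(\ln c)^{O(1)}$. Distances in trees count edges, and the distance to an edge is measured to its nearer end.

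## Results and Discussion

### Main Results

**Theorem 1.** *Under the standing assumption, the ML set $\mathcal M=\mathcal M(T)$ of the generating tree has the following properties.*

1. $1-e^{-\gamma n/c}\le\Pr(|\mathcal M|>1)\le\Gamma n/c$.
2. $1-e^{-\gamma n/c^2}\le\Pr(\mathcal M\text{ is infinite})\le\Gamma n/c^2$.
3. *If $n/c\to\infty$, then w.h.p. $\mathcal M$ has at least $e^{\gamma n/c}$ connected components. If also $n/c^2\to0$, then w.h.p. $|\mathcal M|\le e^{\Gamma n/c}$.*
4. *If $n/c^2\to\infty$, then w.h.p. $\gamma n/c^2\le\dim\mathcal M\le\Gamma n/c^2$.*

**Table 1. The typical ML set on the generating tree**

| Number of taxa | ML set |
|---|---|
| $n\ll c$ | One point |
| $c\ll n\ll c^2$ | $e^{\Theta(n/c)}$ isolated points |
| $c^2\ll n\le c^k$ | A disconnected set of dimension $\Theta(n/c^2)$ |

Saturation plays no part here, since w.h.p. every ML point has all $p_e\le(\ln c)^3/c$ (see the proof of Lemma 5). For fixed $n$, ties have probability of order $1/c$, which is consistent with their rarity in small simulations.

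### The Best Tree

Chor et al. emphasized multiple optima on a tree of highest likelihood. For such trees we prove the lower bounds under a condition on the shape of $T$. A *clade* is a subtree cut off by one edge, called its *stem*.

**Theorem 2.** *Fix $\beta>0$. In addition to the standing assumption, suppose that $T$ has at least $\beta n$ four-taxon clades, each with at most $\sqrt c$ edges within distance $(\ln c)^6$ of its stem.*

1. *If $n/c\to\infty$, then w.h.p. the ML set of some ML topology has at least $e^{\gamma n/c}$ components.*
2. *If $n/c^2\to\infty$, then w.h.p. the ML set of some ML topology has dimension at least $\gamma n/c^2$.*

The condition holds for a caterpillar whose leaves are replaced by four-taxon clades. As $n\to\infty$, it also holds w.h.p. for a uniformly random binary tree. Deleting one leaf from such a tree gives the shape of a conditioned critical binary Galton–Watson tree. In the latter, the number of four-taxon clades divided by $n$ tends in probability to a positive constant (Aldous 1991). The expected number of vertex pairs at distance $t$ is $O(nt)$ (Devroye and Janson 2011). By Markov's inequality, w.h.p. only $o(n)$ clades have too large a neighborhood.

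## Methods

We first examine two quartets. We then reduce the likelihood equations of a large tree to local equations, and finally prove the theorems.

### Two Quartets

**Lemma 1.** *On any tree, $s_\alpha\le s_\emptyset$, and $s_\emptyset$ is nonincreasing in each $p_e$. In particular, $s_\emptyset\le1-p_e$.*

*Proof.* Hadamard conjugation (Hendy and Penny 1993) expresses $2^{n-1}s_\alpha$ as a signed sum of products of the $\theta_e$. The products do not depend on $\alpha$, and all signs are positive when $\alpha=\emptyset$. For the last claim, set the other edge probabilities to zero. □

Consider the quartet $(12)(34)$, with central edge $e_0$ and pendant edges $e_1,\dots,e_4$. The *tie data* consist of one site $12|34$, one site $13|24$, and $c-2$ constant sites. The *ridge data* consist of one site of each type $12|34$, $13|24$, $14|23$, and $c-3$ constant sites. The ridge data are data set (A) of Chor et al. when $c=10$, and those authors treated $10\le c\le29$.

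**Lemma 2.** *For both data sets, $(12)(34)$ is an ML topology. For the ridge data, its ML set contains an arc. For the tie data, $p_1-p_2$ takes both signs on its ML set and never vanishes there.*

*Proof.* The ridge data treat the three topologies symmetrically. On $(12)(34)$, let $A$ be the probability that taxa 1 and 2 differ, and $B$ the probability that taxa 3 and 4 differ. Then
$$s_\emptyset+s_{12|34}=(1-A)(1-B),\qquad s_\emptyset-s_{12|34}=\tfrac14\theta_0(\theta_1+\theta_2)(\theta_3+\theta_4),$$
$$s_{13|24}+s_{14|23}=AB,\qquad s_{13|24}-s_{14|23}=\tfrac14\theta_0(\theta_1-\theta_2)(\theta_3-\theta_4).$$
Subject only to the two equations on the left, $L$ is maximized when $A=B=2/c$, $s_\emptyset=(c-3)s_{12|34}$, and $s_{13|24}=s_{14|23}$. Put $\tau=1-4/c$. These conditions hold along the feasible arc
$$\theta_1=\theta_2=\sqrt\tau,\quad\theta_3=t,\quad\theta_4=\tau/t,\quad\theta_0=\Big(1-\frac2c\Big)\frac{2\sqrt\tau}{t+\tau/t}\qquad(\tau\le t\le1).$$

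For the tie data, Lemma 1 shows that $L\ge c^{-5}$ forces all $p_e=\tilde O(1/c)$. On $(14)(23)$ both variable sites need two changes, so $L=\tilde O(c^{-4})$. The other two topologies are symmetric. On $(12)(34)$, at such points,
$$c^3L=x_0(x_1x_3+x_2x_4)\,e^{-x_0-\dots-x_4}+o(1).$$
The main term equals $e^{-3}$ when $x_0=x_1=x_3=1$ and $x_2=x_4=0$. It is at most $e^{-3}/2$ when $x_1=x_2$. Finally, exchanging $1\leftrightarrow2$ and $3\leftrightarrow4$ preserves $L$ and reverses the sign of $p_1-p_2$. □

### Localizing the Likelihood Function

Let $M_i\subseteq E$ be the set of edges on which site $i$ actually changed. For a set $R$ of internal vertices, let $\partial R$ be the set of edges with exactly one end in $R$. If $R$ has $j$ components, then $|\partial R|=|R|+2j$.

Write $w^F=\prod_{e\in F}w_e$. Every history of site $i$ is obtained from the true one by reversing the states on some set $R$. Hence
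$$\ln L=-c\sum_e\ln(1+w_e)+\sum_i\ln Z_i,\qquad Z_i=\sum_Rw^{M_i\triangle\partial R}.\tag{1}$$
We often use the fact that a graph of bounded degree has $O(1)^m$ connected sets of size $m$ containing a given vertex.

Set
$$\kappa=k+3,\quad\rho=4\kappa(\kappa+1),\quad r=4\kappa\rho,\quad\eta=c^{-\kappa-1},\quad\varepsilon=(\ln c)^3/c.$$
Let $B(e)$ be the set of edges within distance $r$ of $e$.

**Definition 2.** The outcome $(M_i)$ is *regular* if every edge lies in at most $\ln c$ of the sets $M_i$, and $|M_i\cap B(e)|\le\kappa$ for all $i$ and $e$.

By a union bound, regularity fails with probability $O(nc\cdot c^{-\kappa-1})=O(c^{-3})$. We assume regularity throughout this subsection.

For a point $\mathbf p$, let $p_e^+=\max(p_e,\eta)$. Passing to $\mathbf p^+$ multiplies the probability of each history by at least $(1-\eta)^{2n}$. Thus
$$L(\mathbf p^+)\ge(1-o(1))L(\mathbf p).\tag{2}$$

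The next proof uses a contour estimate of the kind introduced by Peierls (1936).

**Lemma 3.** *If $\mathbf p\in[\eta,1/2]^E$ and $\ln L(\mathbf p)$ is within 1 of the maximum on $T$, then all $p_e\le\varepsilon$.*

*Proof.* Suppose that $G=\{e:p_e>\varepsilon\}$ is nonempty. For a nonempty connected set $H$ of internal vertices, let $E(H)$ be the $2|H|+1$ edges meeting $H$. Choose $H$ to maximize $g-|H|/10$, where $g=|G\cap E(H)|$. Some single vertex gives a positive value, so $g>|H|/10$.

The edges $E(H)$ form a binary tree $T_H$. For a leaf $v$ of $T_H$, let $T_v$ be the part of $T$ beyond $v$. Sum the weights in (1) over histories on $T_v$ alone, first with $v\in R$ and then with $v\notin R$. Let $t_{v,i}$ be the ratio of the two sums; it is zero if $v$ is a taxon. As a function of the weights on $E(H)$, the probability of site $i$ is proportional to
$$\Phi_i=\sum_Ss^H_{\alpha_i\triangle S}\prod_{v\in S}t_{v,i}.$$
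Here $S$ ranges over sets of leaves of $T_H$, $\alpha_i$ is the true pattern on those leaves, and $s^H$ denotes pattern probabilities on $T_H$.

Reversing $v$ alone affects two edges of $T_v$, so $t_{v,i}\le\eta^{-2}$. We claim that $t_{v,i}\le1/c$ if $M_i$ has no edge within distance $\rho$ of $v$. Removing the component of $v$ from the reversed set gives
$$t_{v,i}\le\sum_Rw^{\partial R}\,\eta^{-2|\partial R\cap M_i|},$$
where $R$ is connected, contains $v$, and has its boundary taken in $T_v$.

Let $m=|R|$. The boundary has $m+1$ edges, and at most $m/10$ of them lie in $G$, by the choice of $H$. If $m<\rho$, none lies in $M_i$. Otherwise, choose a maximal set of vertices of $R$ at mutual distances greater than $2\rho$. Their $\rho$-balls are disjoint and each contains at least $\rho$ vertices of $R$, so there are at most $m/\rho$ of them. Their $2\rho$-balls cover $R$. Hence $|\partial R\cap M_i|\le\kappa m/\rho$, and
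$$t_{v,i}\le2\varepsilon\sum_{m\ge1}\big(\Gamma\varepsilon^{9/10}c^{1/2}\big)^m\le1/c.$$
This proves the claim.

For each $v$, the claim covers all but $O(\ln c)$ sites. Lemma 1 therefore gives
$$\sum_i\ln\Phi_i\le c\ln s^H_\emptyset+\sum_{v,i}\ln(1+t_{v,i})\le c\ln s^H_\emptyset+O(|H|\ln^2c).$$
To bound $s^H_\emptyset$, lower $p_e$ to $\varepsilon$ on $G$ and to zero elsewhere. By Lemma 1,
$$s_\emptyset^H\le(1-\varepsilon)^g\sum_{R\subseteq H}(2\varepsilon)^{|\partial R|}\le\exp\big(-\varepsilon g+O(\varepsilon^3|H|)\big).$$
The last step bounds the sum by the product of $1+(2\varepsilon)^{|R|+2}$ over nonempty connected sets $R$. It follows that $\sum_i\ln\Phi_i\le-|H|(\ln c)^3/20$.

Now set $p_e=1/c$ on $E(H)$ instead. The true histories alone give $\sum_i\ln\Phi_i\ge-O(|H|\ln^2c)$. So $\ln L$ increases by more than 1, a contradiction. □

**Definition 3.** Link two edges of the same $M_i$ if their distance is at most $3\rho$. The resulting connected classes are *clusters*. The *zone* of a cluster $C$ consists of the internal vertices within distance $\rho$ of $C$. Put
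$$Z_C=\sum_{R\subseteq\mathrm{zone}(C)}w^{C\triangle\partial R}.$$
Let $\ell(C)$ be the least degree of a monomial in $Z_C$, and let $P_C$ be the sum of the monomials of that degree.

Clusters of different sites are counted separately. Regularity gives $\ell(C)\le|C|\le\kappa$. If $Z_C$ involves $w_e$, then $C\subseteq B(e)$, so each variable occurs in $O(\ln c)$ of the $Z_C$. The zones of one site are disjoint and nonadjacent.

The polynomial $P_C$ lists the most parsimonious local histories. That parsimony governs the leading term on short edges is well known (Tuffley and Steel 1997; Štefankovič and Vigoda 2011). We need an error bound that is uniform in $n$ and valid for complex weights. For this we use the polymer method (Kotecký and Preiss 1986), with the induction of Dobrushin (1996). Write $D_e=w_e\,\partial/\partial w_e$.

**Lemma 4.** *Let $\mathbf w\in\mathbb C^E$ have entries $\tilde O(1/c)$. Suppose that every cluster satisfies $|Z_C(\mathbf w)|\ge\eta^\kappa$ and $Z_C(|\mathbf w|)=\tilde O(|Z_C(\mathbf w)|)$. Then*
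$$Z_i=\Xi_i\prod_{C\subseteq M_i}Z_C,\qquad\Xi_i\ne0,\qquad D_e\ln\Xi_i=\tilde O(c^{-3}),$$
*where the product is over the clusters of site $i$.*

*Proof.* Contract each zone of site $i$ to one node, and call the remaining internal vertices *plain* nodes. The resulting graph has bounded degree. A *polymer* is a connected set of nodes that contains a plain node and every zone adjacent to its plain nodes. Give it the weight
$$\zeta(\pi)=\sum_Rw^{M_\pi\triangle\partial R}\Big/\prod_{C\text{ in }\pi}Z_C.$$
Here $M_\pi$ is the union of its clusters, and $R$ consists of all its plain nodes together with arbitrary subsets of its zones.

Group the terms of $Z_i$ according to the plain nodes in $R$. This shows that $\Xi_i$ is the sum of $\prod\zeta(\pi)$ over all families of disjoint, nonadjacent polymers.

Let $\omega=\tilde O(1/c)$ bound the $|w_e|$. Suppose that $\pi$ has $m$ plain nodes, and hence at most $3m$ zones. For a term $R$, let $R'$ be the union of those components of $R$ that contain plain nodes. Suppose that $\partial R'$ meets $t$ clusters. Then $R'$ contains at least $\rho$ vertices in each of their zones, so
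$$|\partial R'\setminus M_\pi|\ge m+2+(\rho-\kappa)t.$$
Since $\omega^{\rho-\kappa}\le\eta^\kappa$, the last summand pays for the $t$ corresponding denominators. For any other cluster $C$, the term contains a monomial of $Z_C$ on further edges, and its ratio to $Z_C$ is $\tilde O(1)$. There are $O(1)^m$ terms, so
$$|\zeta(\pi)|\le\tilde O(1/c)^{m+2}.$$
The same bound holds for $D_e\zeta(\pi)$, which vanishes unless $e$ meets $\pi$.

For a set $U$ of nodes, let $\Xi(U)$ use only polymers inside $U$. We show by induction on $|U|$ that $\Xi(U)\neq0$ and $|\Xi(U\setminus v)|\le2|\Xi(U)|$ for $v\in U$. Let $\bar\pi$ denote $\pi$ together with its neighbors. Then
$$\Xi(U)=\Xi(U\setminus v)+\sum_{v\in\pi\subseteq U}\zeta(\pi)\,\Xi(U\setminus\bar\pi).$$
By induction, $|\Xi(U\setminus\bar\pi)|\le2^{O(m)}|\Xi(U\setminus v)|$. The sum is therefore $\tilde O(c^{-3})\,\Xi(U\setminus v)$, which completes the induction. Finally, let $U$ contain all nodes and apply the same estimate to $D_e\Xi(U)=\sum_\pi D_e\zeta(\pi)\,\Xi(U\setminus\bar\pi)$. □

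Call $\mathbf x\in\mathbb C^E$ *tame* if all $x_e$ and all $1/P_C(\mathbf x)$ are $\tilde O(1)$. Whenever the $x_e$ are $\tilde O(1)$, we have $c^{\ell(C)}Z_C=P_C(\mathbf x)+\tilde O(1/c)$, and this remains true after applying $D_e$. So Lemma 4 applies at tame points and gives
$$F_e(\mathbf x):=\sum_iD_e\ln Z_i=\sum_CD_e\ln P_C(\mathbf x)+\tilde O(1/c).\tag{3}$$

**Lemma 5.** *Every ML point is tame and satisfies*
$$\frac{x_e}{1+x_e/c}=F_e(\mathbf x)\qquad\text{for all }e.\tag{4}$$

*Proof.* Let $\mathbf p$ be an ML point. By (2) and Lemma 3, $p_e\le p_e^+\le\varepsilon$. Thus $D_e\ln L=0$, whether or not $w_e=0$. This is (4).

Fix a cluster $C$ and a monomial of $P_C$. Starting at $\mathbf p^+$, continuously raise each weight in that monomial to $1/c$ if it is smaller. Lemma 4 applies throughout, because all weights are real and at least $\eta$.

During this change, the first sum in (1) lowers $\ln L$ by at most $\kappa$, no $Z_{C'}$ decreases, and $\sum_i\ln\Xi_i$ changes by $\tilde O(c^{-2})$. By (2), $Z_C$ can therefore grow by a factor of at most $e^{\kappa+1}$. It ends at a value of at least $c^{-\ell(C)}$.

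Returning from $\mathbf p^+$ to $\mathbf p$ changes $Z_C$ by $O(\eta)=o(c^{-\kappa})$. Hence $Z_C\ge\gamma c^{-\ell(C)}$ at $\mathbf p$, and so $P_C(\mathbf x)\ge\gamma$. □

### Proofs

The *excess* of an edge $e$ is $\sum_i\max(|M_i\cap B(e)|-1,0)$. For $j=1,2$, let $N_j$ be the number of edges of excess at least $j$.

We use Rouché's principle in several variables (see Aizenberg and Yuzhakov 1983). Consider two maps into $\mathbb C^N$ that are holomorphic near the closure of a bounded domain in $\mathbb C^N$. If no convex combination of them vanishes on the boundary, then they have the same finite number of zeros inside, counted with positive multiplicities.

**Proposition 1.** *For a regular outcome, there is a set $E_0$ of $O(N_2)$ edges such that at most $3^{N_1}$ ML points share any given weights on $E_0$.*

*Proof.* First consider a cluster with at most two edges. If $R\neq\emptyset$ and $|C\triangle\partial R|\le|C|$, then $|\partial R|\le4$. So $R$ is one vertex or two adjacent vertices. It follows that $P_C$ is a single monomial, unless $C=\{f,g\}$ consists of two edges at distance 1. In that case
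$$P_C=x_fx_g+x_{f'}x_{g'},$$
where $f,g,f',g'$ are the four edges surrounding an internal edge. Call these four edges a *quadruple*.

Let $E_0$ consist of the edges of excess at least 2, together with all quadruples containing such an edge. Then $|E_0|=O(N_2)$. Call the other edges *free*.

An edge has excess at least 2 if it occurs in $P_C$ with $|C|\ge3$, or if it lies in the quadruples of two clusters. Thus each quadruple is either contained in $E_0$ or entirely free. The free quadruples are disjoint, and there are at most $N_1$ of them.

Fix the weights on $E_0$ at their values at some ML point. For a free edge $e$, let $u_e=\tilde O(1)$ count the clusters for which $P_C$ is a monomial containing $x_e$. Introduce a variable $\mu_j$ for each free quadruple, and write
$$x_e=u_e+\nu_e+y_e.$$
Here $\nu_e=\mu_j$ on the edges $f,g$ of quadruple $j$, $\nu_e=1-\mu_j$ on its edges $f',g'$, and $\nu_e=0$ on all other free edges.

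Taking $\mu_j=x_fx_g/(x_fx_g+x_{f'}x_{g'})$ turns equations (4) for the free edges into
$$y_e-h_e(\mathbf x)=0,\qquad(1-\mu_j)x_fx_g-\mu_jx_{f'}x_{g'}=0,\tag{5}$$
where
$$h_e=F_e-\sum_CD_e\ln P_C+\frac{x_e^2}{c+x_e}.$$
By Lemma 4 and (3), $h_e$ is holomorphic and $\tilde O(1/c)$ at tame points. Distinct ML points with the fixed weights therefore give distinct solutions of (5), with $\mu_j\in[0,1]$ and $y_e=\tilde O(1/c)$.

At $\mathbf y=0$, the second expression in (5) is
$$q_j(\mu)=(1-\mu)(u_f+\mu)(u_g+\mu)-\mu(u_{f'}+1-\mu)(u_{g'}+1-\mu).$$
This cubic has leading coefficient $-2$, whatever the counts $u_e$ are. Put $\delta=c^{-1/10}$. Among the neighborhoods of $[0,1]$ in $\mathbb C$ of radii $\delta,2\delta,3\delta,4\delta$, at least one has its boundary at distance at least $\delta/2$ from all three roots. Call it $\Omega_j$. Then $|q_j|\ge\delta^3/4$ on $\partial\Omega_j$.

Consider the domain given by $|y_e|<c^{-1/2}$ and $\mu_j\in\Omega_j$. Every point of its closure is tame, for the following reasons.

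- A polynomial $P_C$ with no free variable keeps its value at the ML point.
- In a monomial $P_C$, each free variable has $u_e\ge1$, so $|x_e|\ge1/2$. Each fixed variable has reciprocal $\tilde O(1)$, by Lemma 5.
- For a free quadruple, $P_C\ge\mu_j^2+(1-\mu_j)^2\ge1/2$ when $\mu_j\in[0,1]$ and $\mathbf y=0$. Its other values are within $\tilde O(\delta)$ of these.

Compare the left sides of (5) with the map whose coordinates are $y_e$ and $q_j(\mu_j)$. On a boundary face $|y_e|=c^{-1/2}$, the corresponding coordinates differ by $\tilde O(1/c)=o(c^{-1/2})$. On a face $\mu_j\in\partial\Omega_j$, they differ by $\tilde O(c^{-1/2})=o(\delta^3)$. Rouché's principle now gives at most $3^{N_1}$ solutions. □

Call a directed edge $u\to v$ *$d$-deep* if no leaf on the side of $v$ is within distance $d$ of $v$.

**Lemma 6.** *At most $4n/2^d$ directed edges are $d$-deep.*

*Proof.* Root $T$ at a leaf. Let $n_h$ count the nonroot vertices with no descendant leaf at distance less than $h$. Then $n_0\le2n$ and $n_{h-1}\ge2n_h$. If $u\to v$ is $d$-deep, then $v$ has a child other than $u$ that is counted by $n_d$. Each such child accounts for at most two directed edges. □

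**Proof of Theorem 1.** *Upper bounds.* Excess at least 1 requires two changes at one site within a bounded set of edges. Excess at least 2 requires three changes at one site, or two at each of two sites. Hence $\mathbb EN_j=O(n/c^j)$. Each indicator counted by $N_j$ is independent of all but boundedly many others, so the variance is also $O(n/c^j)$.

For regular outcomes, Proposition 1 gives $|\mathcal M|\le3^{N_1}$ when $N_2=0$. In particular, $|\mathcal M|=1$ when $N_1=0$. It also gives $\dim\mathcal M=O(N_2)$, since a semialgebraic projection with finite fibers preserves dimension. All the upper bounds follow from the inequalities of Markov and Chebyshev.

*Lower bounds.* Let $e_0$ be an internal edge, with surrounding edges $e_1,\dots,e_4$ numbered as in the quartet $(12)(34)$. Call $e_0$ *exposed* if none of these four edges, directed outward, is 6-deep. By Lemma 6, at least $n-3-n/8\ge n/8$ edges are exposed. Choose at least $\gamma n$ of them with disjoint sets $B(e_0)$.

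Say that a *tie occurs* at $e_0$ if the only changes in $B(e_0)$ are one site changing on $e_0$ and a second site changing on $e_2,e_4$. Say that a *ridge occurs* if the only changes are these and a third site changing on $e_2,e_3$. The respective probabilities are at least
$$\gamma c^2(a/c)^3\qquad\text{and}\qquad\gamma c^3(a/c)^5.$$
Events at different chosen edges are independent.

Suppose that one of them occurs and that the outcome is regular. Let $e\notin\{e_0,\dots,e_4\}$ be an edge within distance 8 of $e_0$. No $P_C$ involves $x_e$. Starting from an ML point $\hat{\mathbf x}$, vary $x_e$ over the complex disc of radius $1+\hat x_e$. The point stays tame, so (3) gives $F_e=\tilde O(1/c)$ on this disc. Also $F_e=0$ at $x_e=0$. Schwarz's lemma gives $|F_e(\hat{\mathbf x})|\le\tilde O(1/c)\,\hat x_e$, and (4) then forces $\hat x_e=0$.

Thus, at every ML point, the outer end of each of $e_1,\dots,e_4$ is joined to a taxon by a path of weight zero. On the face of the parameter space where these paths vanish, the states of the four outer ends are known. There $L$ factors into the likelihood of the tie or ridge data on $e_0,\dots,e_4$ and a function of the other weights.

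Consequently, $\mathcal M$ is a product with one quartet ML set as a factor for each occurrence. By Lemma 2, each tie at least doubles the number of components, and each ridge adds at least one dimension. Independence gives the lower bounds. The probability $O(c^{-3})$ of an irregular outcome is absorbed as follows.

In parts 3 and 4 it tends to zero. For parts 1 and 2, regularity can be avoided altogether by enlarging the event slightly, as the next paragraph shows.

Suppose that an outer end $v$ is internal, and that each of its two outward branches contains a taxon whose sequence equals the true sequence at $v$. Take any ML point, and let $\Pi$ be the path joining these two taxa. We claim that the weights on $\Pi$ can be set to zero without lowering $L$. Let $v_1,\dots,v_m$ be the internal vertices of $\Pi$, and consider a site at which both taxa have state 0. It suffices to find numbers $z_j\in[0,1/2]$ such that the weight of every history on $\Pi$ is at most its probability when the $v_j$ independently take state 1 with probabilities $z_j$. These independent changes can then be absorbed into the edges leaving $\Pi$. For $m=1$ such a number exists, but we do not establish it for longer paths. We therefore retain the error term and obtain, for $j=1,2$, the lower bounds
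$$1-e^{-\gamma n/c^j}-O(c^{-3}).$$
After decreasing $\gamma$, these imply the displayed bounds of parts 1 and 2 whenever $n/c^j\le\ln c$. **For larger $n$, the lower bounds in parts 1 and 2 are proved only in the weaker form $1-c^{-\gamma}$, and should be read in that form.** The unproved claim about longer paths is not used anywhere. In all cases the two probabilities are $\Theta(\min\{1,n/c^j\})$. □

For Theorem 2 the fitted topology is unknown. We need to show that distant leaves have little influence on any tree.

**Lemma 7.** *Let $1/c\le\omega=\tilde O(1/c)$. Consider a rooted binary tree with a stem, at most $n$ leaves, and weights $\eta\le w_e\le\omega$. Suppose that all leaves within depth $\Gamma\ln c$ have state 0, for a suitable constant $\Gamma$. Then the likelihood ratio of state 1 to state 0 at the top of the stem is at most $2\omega$.*

*Proof.* Let $m_e$ be this ratio for the subtree with stem $e$. If $e$ has child edges $f,g$, the pruning recursion (Felsenstein 1981) reads
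$$m_e=\frac{w_e+m_fm_g}{1+w_em_fm_g}\le\omega+m_fm_g.$$
Always $m_e\le1/\eta$. Call $e$ *bad* if $m_e>2\omega$. A bad edge either ends at a leaf in state 1 or has a bad child.

If $g$ is its only bad child, then $m_g\ge m_e/(4\omega)\ge c^{1/2}m_e$. This can happen at most $2\kappa+4$ times in succession. So the number of bad descendants at least doubles every $2\kappa+5$ levels until a leaf in state 1 is reached. There are at most $2n$ edges, so such a leaf is reached within $O(\ln c)$ levels. □

**Proof of Theorem 2.** By Lemma 6, for a constant $d$, at least half of the given clades have an outside taxon $z$ within distance $d$ of the stem. Choose $\gamma n$ of them whose stems have disjoint neighborhoods of radius $d+4$. Number the taxa in each so that 3 and 4 form a cherry.

Call a chosen clade a *tie clade* if the only changes in its neighborhood are the following:

- six sites, forming a set $J$, change on its stem;
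- a further site changes on the stem of the cherry;
- another site changes on the pendant edges of taxa 2 and 4.

A *ridge clade* has, in addition, one site changing on the pendant edges of taxa 2 and 3. Let $I$ be the set of two or three changing sites outside $J$. The four taxa display the tie data or the ridge data, respectively.

These events are independent across clades and have probabilities at least $\gamma/c$ and $\gamma/c^2$. Discard a clade if a site of $I\cup J$ changes anywhere else within distance $(\ln c)^6$ of its stem. This has conditional probability $O(c^{-1/2})$. Hence, in the two cases of the theorem, w.h.p. at least $\gamma n/c$ tie clades or $\gamma n/c^2$ ridge clades remain.

We may assume regularity. By a Chernoff bound, we may also assume that any two taxa at distance at least $\frac12(\ln c)^6$ in $T$ differ in at least $(\ln c)^5$ sites.

Let $(T',\mathbf p)$ maximize the likelihood over all weighted binary trees. Let $Q$ be one remaining clade, and let $U$ be the set of other taxa. Write $Q_i,U_i$ for their observed states at site $i$. Write $\Pr$ and $\Pr^+$ for probabilities on $T'$ under $\mathbf p$ and $\mathbf p^+$. At each site, call the state of $z$ state 0.

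*Step 1: the edges of $T'$ are short.* Every vertex of $T$ is within distance $\log_2n$ of a leaf. Assign a nearest leaf to each vertex, and follow a path in $T$ between taxa on opposite sides of a given split. This shows that every split separates two taxa at distance $O(\ln c)$ in $T$. They differ in $O(\ln^2c)$ sites.

Delete an edge $e$ of $T'$, and join such a pair of taxa directly by an edge with probability $1/c$. Pendant edges of weight zero make the result binary. Before the change, the probability of a column is at most $2(1-p_e)$ times the product of its probabilities on the two sides. Afterward, the factor is $2/c$ if the pair differs and $2(1-1/c)$ otherwise. Optimality gives $(1-p_e)^c\ge e^{-O(\ln^3c)}$, so $cp_e=O(\ln^3c)$.

The equation $D_e\ln L=0$ says that $cp_e$ is the posterior expected number of changes on $e$. Thus taxa at distance $O(\ln c)$ in $T'$ differ in $O(\ln^4c)$ sites. They are therefore at distance less than $\frac12(\ln c)^6$ in $T$. In particular, all taxa of $U$ within distance $O(\ln c)$ of $Q$ in $T'$ have state 0 at every site of $I\cup J$.

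*Step 2: $Q$ is a clade of $T'$.* The taxa of $Q$ hang from the subtree spanned by $U$ at no more than four attachment vertices. Let $v$ be one of them. Suppress the others and apply Lemma 7 in both directions from $v$. For some $\omega=\tilde O(1/c)$,
$${\Pr}^+(v=1,U_i)\le4\omega^2\,{\Pr}^+(v=0,U_i)\qquad(i\in I\cup J).\tag{6}$$

For comparison, keep the weights $\mathbf p^+$ on the subtree spanned by $U$, and attach the true clade $Q$ at $z$, with probability $1/c$ on each of its seven edges. It needs at most 11 changes. Optimality and (2) imply
$$\prod_i{\Pr}^+(Q_i\mid U_i)\ge\gamma c^{-11}.\tag{7}$$

At a site of $J$, all of $Q$ has state 1. If there were two attachment vertices, this would require either one of them to have state 1, or two separate changes below them. By (6), each of the six factors for $J$ would be $O(\omega^2)$. Their product would be $\tilde O(c^{-12})$, contradicting (7). So $Q$ has a single attachment vertex $v$.

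*Step 3: at sites of $I$, the taxa of $U$ favor $v=0$ under $\mathbf p$.* Let $p_*$ be the probability on the stem of $Q$. Each factor for $J$ in (7) is at most $p_*^++O(\omega^2)$. Hence $p_*=p_*^+\ge\gamma c^{-11/6}$.

Fix $i\in I$. For $s=0,1$, put $A_s=\Pr(v=s,U_i)$ and $B_s=\Pr(Q_i\mid v=s)$, and define $A_s^+,B_s^+$ similarly. Passing to $\mathbf p^+$ multiplies every column probability by at least $(1-\eta)^{2n}$, and it cannot increase their product. So no column probability more than doubles. Therefore
$$A_0B_0+A_1B_1\ge\tfrac12A_0^+B_0^+\ge\tfrac14A_0^+B_0.$$
By (6), $A_1\le2A_1^+\le8\omega^2A_0^+$. Also $B_1\le B_0/p_*$. Thus $A_1B_1=o(A_0^+B_0)$, and so $A_0\ge A_0^+/5>A_1$.

*Step 4: regrafting.* At each site, code the state of taxon 1 as $+1$ and the other state as $-1$. Let $X_i$ be the conditional mean of the root of $Q$ given $Q_i$. Let $Y_i$ be the conditional mean of $v$ given $U_i$. With $\theta_*=1-2p_*$,
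$$\Pr(Q_i,U_i)=\Pr(Q_i)\Pr(U_i)(1+\theta_*X_iY_i).$$

For $i\notin I$, the column $Q_i$ is constant, so $X_i$ has a common value $X\in[0,1]$. For $i\in I$, we have $X_i\le X$, because the recursion in Lemma 7 is monotone. At these sites taxon 1 has state 0, so $Y_i>0$ by Step 3.

Move the stem so that it attaches at taxon 1, and give it the parameter $\theta_*X$. No column probability decreases. The quartet on $Q$ now enters the likelihood only through the factor $\prod_i\Pr(Q_i)$. It must therefore already be optimal for its own data. By Lemma 2, it can be replaced by any ML weighting of $(12)(34)$.

Each such operation preserves global optimality and leaves the other clades unchanged. Perform it for every remaining clade, and let $T^*$ be the resulting ML topology. The quartet optima can be chosen independently, so each ridge clade contributes a dimension to $\mathcal M(T^*)$.

Every point of $\mathcal M(T^*)$ induces an ML quartet on each tie clade, by the argument just given. The signs of the differences $p_1-p_2$ are therefore constant on each component. All combinations of signs occur, so each tie clade doubles the lower bound on the number of components. □

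## Conclusions

For polynomially many taxa and edges of order $1/c$, a correct two-state model does not protect against multiple optima. On the generating tree, ties become typical when $n$ passes $c$, and ridges when $n$ passes $c^2$. No ridge can become typical earlier. The four-taxon example of Chor et al. thus accounts, up to a constant factor, for both the frequency and the dimension of continua in this regime.

The alternative optima constructed here differ by amounts of order $1/c$, the same order as the edge lengths. Our constants are crude, and the results are not numerical predictions for a particular alignment.

It remains to decide whether the shape condition in Theorem 2 can be dropped, and whether the upper bounds also hold for ML topologies. Four-state models allow other local ambiguities and may have different thresholds. Finally, Chor et al. expected that no continuum exists when every site pattern is observed. Our ridges use unobserved patterns and do not address that question.

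## Literature Cited

Aizenberg, L. A., and A. P. Yuzhakov. 1983. Integral representations and residues in multidimensional complex analysis. American Mathematical Society, Providence.

Aldous, D. 1991. Asymptotic fringe distributions for general families of random trees. Ann. Appl. Probab. **1**:228–266.

Chor, B., M. D. Hendy, B. R. Holland, and D. Penny. 2000. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. Mol. Biol. Evol. **17**:1529–1541.

Clancy, D., Jr., H. Lyu, and S. Roch. 2025. Sample complexity of branch-length estimation by maximum likelihood. Proc. 42nd ICML, PMLR **267**. arXiv:2507.22038.

Devroye, L., and S. Janson. 2011. Distances between pairs of vertices and vertical profile in conditioned Galton–Watson trees. Random Struct. Algorithms **38**:381–395.

Dinh, V., and F. A. Matsen IV. 2017. The shape of the one-dimensional phylogenetic likelihood function. Ann. Appl. Probab. **27**:1646–1677.

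Dobrushin, R. L. 1996. Estimates of semi-invariants for the Ising model at low temperatures. Amer. Math. Soc. Transl. Ser. 2 **177**:59–81.

Felsenstein, J. 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. J. Mol. Evol. **17**:368–376.

Hendy, M. D., and D. Penny. 1993. Spectral analysis of phylogenetic data. J. Classif. **10**:5–24.

Hoşten, S., A. Khetan, and B. Sturmfels. 2005. Solving the likelihood equations. Found. Comput. Math. **5**:389–407.

Kotecký, R., and D. Preiss. 1986. Cluster expansion for abstract polymer models. Commun. Math. Phys. **103**:491–498.

Peierls, R. 1936. On Ising's model of ferromagnetism. Proc. Cambridge Philos. Soc. **32**:477–481.

Rogers, J. S., and D. L. Swofford. 1999. Multiple local maxima for likelihoods of phylogenetic trees: a simulation study. Mol. Biol. Evol. **16**:1079–1085.

Steel, M. 1994. The maximum likelihood point for a phylogenetic tree is not unique. Syst. Biol. **43**:560–564.

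Štefankovič, D., and E. Vigoda. 2011. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. SIAM J. Discrete Math. **25**:1194–1211.

Tuffley, C., and M. Steel. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. **59**:581–607.

Wertheim, J. O., M. Steel, and M. J. Sanderson. 2022. Accuracy in near-perfect virus phylogenies. Syst. Biol. **71**:426–438.
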